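\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{df}{Definition}
\newtheorem{remarks}{Remark}
\newcommand{\RM}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}

\title{A stability criterion for the nonlocal eigenvalue problem of a spike\\ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability of a spike in an activator-inhibitor system is governed by a rank one, generally non-normal, perturbation of $\Delta-1+pw^{p-1}$, where $w$ is the ground state of $\Delta w-w+w^p=0$ in $\RM^N$. The perturbation depends on a strength $\gamma$ and on the exponent $r$ of inhibitor production. For every $N\ge1$, every Sobolev subcritical $p$ and every $r>0$, we prove that the problem with an instantaneous inhibitor is spectrally stable, modulo translations, for all $\gamma>1$ if and only if $p\le 1+2r/N$. Necessity was known. For $N\ge2$, stability was known when $r=2$ or $r=p+1$, and for other $r$ only under additional conditions. The proof combines a count of sign changes under the linearized heat flow with a monotonicity property of the ground state. As an application we show that, if $r>1$, $\gamma>1$ and $p\le1+2r/N$, least-energy spikes of the shadow Gierer--Meinhardt system in any smooth bounded domain have no unstable eigenvalues when the activator diffusion and the inhibitor time constant are small.
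\end{abstract}

\noindent
\textbf{Keywords:} Nonlocal eigenvalue problem, Rank one perturbations, Gierer--Meinhardt system, Total positivity

\section*{Introduction}

This paper concerns the eigenvalue problem
\begin{equation}
\Delta\phi-\phi+pw^{p-1}\phi-\frac{\gamma\,(p-1)}{1+\tau\lambda}\,
\frac{\int_{\RM^N}w^{r-1}\phi\,dx}{\int_{\RM^N}w^r\,dx}\;w^p=\lambda\phi
\qquad\text{in }\RM^N,
\label{eqn:NLEP}
\end{equation}
where $w$ is the positive, radial, decaying solution of $\Delta w-w+w^p=0$. Throughout we assume that
\begin{equation}
N\ge1,\qquad p>1,\qquad (N-2)p<N+2,\qquad r>0,\qquad \gamma>0,\qquad\tau\ge0 .
\label{eqn:range}
\end{equation}
Here $w$ is the profile of a spike of activator. The nonlocal term is the feedback from a rapidly diffusing inhibitor with time constant $\tau$. Problems of this type arise for
\begin{itemize}
\item the Gierer--Meinhardt model of morphogenesis \cite{GM,W99,WWbook};
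\item the Gray--Scott and Sel'kov models, hypercycles, and models of angiogenesis \cite{WW03};
\item models of chemotaxis and of urban crime (see the references in \cite{CKW}).
\end{itemize}

The local operator in Eqn.~\eqref{eqn:NLEP} has one positive eigenvalue, and the basic question is whether the feedback removes it when $\tau=0$. Real eigenvalues give two obstructions. The spike is unstable if $\gamma<1$. It is also unstable for $\gamma$ slightly larger than $1$ if $p>1+2r/N$ (see \cite{W00}). The difficulty is to decide whether complex eigenvalues give any further obstruction.

Wei \cite{W99} (see also \cite[Ch.~3]{WWbook}) proved stability for all $\gamma>1$ in two cases:
\begin{itemize}
\item $r=p+1$, where the problem is self-adjoint, and
\item $r=2$ with $p\le1+4/N$, where a special quadratic form is available.
\end{itemize}
Much of the later rigorous theory of spikes assumes one of these two conditions. Wei and Zhang \cite{WZ} found sufficient conditions on $(p,r,\gamma,N)$ for $2<r<p+1$, and Wei and Winter \cite{WW03} found further ones. For $N=1$ the local operator is solvable in hypergeometric functions and more is known \cite{DGK,dGK,NW}. Chi, Kong and Wei \cite{CKW} recently used the explicit spectral weights to classify the one-dimensional problem completely for $p,r>1$ and $\tau=0$. No such formulae are available for $N\ge2$.

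Our main result is that there is no further obstruction, in any dimension. \emph{Under \eqref{eqn:range}, with $\tau=0$, Eqn.~\eqref{eqn:NLEP} is stable for every $\gamma>1$ if and only if}
\begin{equation}
p\le1+\frac{2r}{N}.
\label{eqn:criterion}
\end{equation}
Wei's two cases are exactly the cases $r=p+1$ and $r=2$ of \eqref{eqn:criterion}. In the plane the criterion reads $r\ge p-1$.

Our starting point is the work of Anastasio, Barreiro and Bronski \cite{ABB} on low rank perturbations, which proposes spike stability as an application. For the Rubinstein--Sternberg model they observe that the local operator maps one of the two vectors in the perturbation to the other, so that the Aronszajn--Krein formula produces a Herglotz function. In Eqn.~\eqref{eqn:NLEP} the same observation determines the signs of the spectral weights when $r=2$ or $r=p+1$. We do not try to find these signs for other $r$. We write the Aronszajn--Krein function in terms of a Laplace transform, and at each fixed time we pass from the two special exponents to all others by counting sign changes in space.

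In \S\ref{sec:basic} we reduce the problem to a scalar equation and collect the rules for counting sign changes. In \S\ref{sec:ground} we prove the properties of $w$ that are needed. The criterion is proved in \S\ref{sec:criterion} (Theorem~\ref{thm:main}), where it is also extended to small $\tau>0$. In \S\ref{sec:shadow} we apply it to the shadow Gierer--Meinhardt system on a bounded domain.

\section{Basic Calculations}\label{sec:basic}

We write $\rho=|x|$ and $\langle f,g\rangle=\int_{\RM^N}fg\,dx$. Primes denote derivatives in $\rho$, and dots denote derivatives in $t$. For $N=1$, radial means even. Let
\[
U=w^{p-1},\qquad h=-\frac{w'}{w},\qquad L=\Delta-1+pU .
\]
We use the following standard facts \cite{GNN,Kwong,CGNT}.
\begin{itemize}
\item The ground state $w$ is unique and smooth, $h>0$ for $\rho>0$, and $h\to1$ as $\rho\to\infty$.
\item The operator $L$ is self-adjoint with domain $H^2(\RM^N)$, and its essential spectrum is $(-\infty,-1]$. It has exactly one positive eigenvalue $\mu$. This eigenvalue is simple, with a normalized radial eigenfunction $\phi_0>0$.
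\item The kernel of $L$ is spanned by the translation modes $\partial_1w,\dots,\partial_Nw$.
\end{itemize}
In particular there is $\sigma_0>0$ such that $L\le-\sigma_0$ on radial functions orthogonal to $\phi_0$. The resolvent $R_\lambda=(L-\lambda)^{-1}$ is always taken on radial functions, where it exists for $\re\lambda\ge0$, $\lambda\ne\mu$.

Direct computation gives, for real $a$,
\begin{equation}
Lw^a=V_aw^a,\qquad V_a=a-1+(p-a)U+a(a-1)h^2,
\label{eqn:Va}
\end{equation}
and also
\begin{equation}
Lw=(p-1)w^p,\qquad Lz=w,\quad\text{where }z=\frac{w}{p-1}+\frac{\rho w'}{2}.
\label{eqn:Lw}
\end{equation}
After an integration by parts,
\[
\kappa:=\frac{\langle w^{r-1},z\rangle}{\int w^r}=\frac1{p-1}-\frac N{2r}.
\]
Thus \eqref{eqn:criterion} says that $\kappa\ge0$.

\begin{df}
An eigenfunction of Eqn.~\eqref{eqn:NLEP} is a nonzero solution $\phi\in H^2(\RM^N)$ with $w^{r-1}\phi\in L^1(\RM^N)$. The problem is \emph{stable} if the only eigenfunctions with $\re\lambda\ge0$ are the linear combinations of translation modes, for which $\lambda=0$.
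\end{df}

For $r>1$ the integrability condition is automatic and the nonlocal term is bounded on $L^2$. The next lemma, proved in the Appendix, allows us to include $0<r\le1$.

\begin{lem}\label{lem:decay}
Let $a>-1$, and let $f$ be radial and orthogonal to $\phi_0$, with $|f|\le Cw$. Then there are positive constants $C',K,c$ such that $|e^{tL}f|\le Ce^{Kt}w$ and $\int w^a|e^{tL}f|\,dx\le C'e^{-ct}$ for $t\ge0$.
\end{lem}

The central objects of the paper are
\[
v(t)=e^{tL}(\mu-L)w,\qquad J(t,a)=\langle w^a,v(t)\rangle,\qquad j(t)=\frac{J(t,r-1)}{\int w^r}.
\]
By \eqref{eqn:Va}, Lemma~\ref{lem:decay} applies to both $v(0)$ and $Lv(0)$. Hence $J(\cdot,a)$ is $C^1$ on $[0,\infty)$ for $a>-1$, and $J$ and $\dot J$ decay exponentially. We write $\hat j(\lambda)=\int_0^\infty e^{-\lambda t}j(t)\,dt$. The Aronszajn--Krein formula then takes the following form.

\begin{lem}\label{lem:AK}
For $\re\lambda\ge0$, $\lambda\ne\mu$, let $F(\lambda)=\langle w^{r-1},R_\lambda Lw\rangle/\int w^r$. Then
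\begin{equation}
F(\lambda)=1+\lambda\,\frac{1-\hat j(\lambda)}{\mu-\lambda},\qquad 1-\hat j(0)=\mu\kappa .
\label{eqn:F}
\end{equation}
Moreover $F(\lambda)=O(1/|\lambda|)$ at infinity, and $(\mu-\lambda)F(\lambda)$ has a positive limit as $\lambda\to\mu$. Eqn.~\eqref{eqn:NLEP} is stable if and only if
\begin{equation}
\gamma F(\lambda)=1+\tau\lambda
\label{eqn:char}
\end{equation}
has no root with $\re\lambda\ge0$. Every such root is an eigenvalue.
\end{lem}

\begin{proof}
Since $v(0)$ is orthogonal to $\phi_0$,
\begin{equation}
(\mu-\lambda)R_\lambda w=w+R_\lambda v(0)=w-\int_0^\infty e^{-\lambda t}v(t)\,dt .
\label{eqn:laplace}
\end{equation}
The integral converges in $L^2$ and, by Lemma~\ref{lem:decay}, in $L^1(w^{r-1}dx)$. Together with $R_\lambda Lw=w+\lambda R_\lambda w$ and $R_0w=z$, this gives \eqref{eqn:F}. The function $(\mu-\lambda)F=\mu-\lambda\hat j$ is bounded, because $j$ has an integrable derivative. At $\lambda=\mu$ the right side of \eqref{eqn:laplace} equals $\langle\phi_0,w\rangle\phi_0>0$, which gives the positive limit.

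An eigenfunction with $\re\lambda\ge0$ satisfies
\[
(L-\lambda)\phi=c\,Lw,\qquad c=\frac{\gamma}{1+\tau\lambda}\frac{\langle w^{r-1},\phi\rangle}{\int w^r}.
\]
If $c=0$, then $\phi$ is an eigenfunction of $L$ that is not a multiple of $\phi_0$, so $\phi\in\ker L$. If $c\ne0$, pairing with $\phi_0$ shows that $\lambda\ne\mu$. The spherical mean of $\phi$ is then $cR_\lambda Lw$, and the definition of $c$ gives \eqref{eqn:char}. Conversely, a root of \eqref{eqn:char} gives the radial eigenfunction $R_\lambda Lw$.
\end{proof}

For $a=1$ and $a=p$ the spectral theorem describes $J$. There is a nonzero positive measure $\nu$ on $[\sigma_0,\infty)$, with finite second moment, such that
\begin{equation}
A(t):=J(t,1)=\int e^{-\sigma t}\,d\nu(\sigma),\qquad
B(t):=-(p-1)J(t,p)=-\dot A(t)=\int\sigma e^{-\sigma t}\,d\nu(\sigma).
\label{eqn:AB}
\end{equation}
We denote the decay rates of these positive functions by
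\[
\alpha=-\dot A/A,\qquad\beta=-\dot B/B .
\]
The Cauchy--Schwarz inequality gives $\sigma_0\le\alpha\le\beta$. Since $\dot\alpha=\alpha(\alpha-\beta)$, the rate $\alpha$ is nonincreasing.

To reach the other values of $a$ we count sign changes.

\begin{df}
A radial function $f$ has \emph{pattern} $(+,-,+)$ if there are $0\le\rho_1\le\rho_2\le\infty$ such that $f\ge0$ on $(0,\rho_1)$, $f\le0$ on $(\rho_1,\rho_2)$ and $f\ge0$ on $(\rho_2,\infty)$. Other alternating patterns are defined in the same way. Empty intervals are allowed.
\end{df}

The next two lemmas are forms of the classical variation diminishing property \cite{Karlin}. A proof of the first is included in the Appendix. The interpolation argument for the second also appears in \cite[Lemma~4.1]{CKW}.

\begin{lem}\label{lem:VD}
If a radial function $f\in L^2$ has a given pattern, then so does $e^{tL}f$ for every $t\ge0$. If $f/\phi_0$ is nondecreasing in $\rho$, then so is $e^{tL}f/\phi_0$.
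\end{lem}

\begin{lem}\label{lem:descartes}
Let $f\not\equiv0$ have pattern $(+,-,+)$, with $|f|\le Cw$, and let $-1<a_1<a_2<a_3$. If $\langle w^{a_1},f\rangle\le0$ and $\langle w^{a_3},f\rangle\le0$, then $\langle w^{a_2},f\rangle<0$.
\end{lem}

\begin{proof}
The hypotheses exclude $f\ge0$, so $\rho_1<\rho_2$. Put $X=w^{a_3-a_1}$ and $\vartheta=(a_2-a_1)/(a_3-a_1)\in(0,1)$. Let $c_1+c_3X$ be the chord of the concave function $X^\vartheta$ between $X(\rho_2)$ and $X(\rho_1)$, where $X(\infty)=0$. Then $c_1,c_3\ge0$, and
\[
w^{a_2}-c_1w^{a_1}-c_3w^{a_3}=w^{a_1}(X^\vartheta-c_1-c_3X)
\]
is positive on $(\rho_1,\rho_2)$ and negative outside $[\rho_1,\rho_2]$. Its pairing with $f$ is therefore negative.
\end{proof}

\section{The shape of the ground state}\label{sec:ground}

The equation for $w$ gives
\begin{equation}
h'+\frac{N-1}{\rho}h=h^2-1+U,\qquad U'=-(p-1)hU,
\label{eqn:riccati}
\end{equation}
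and hence
\begin{equation}
h''=\Big(2h-\frac{N-1}\rho\Big)h'+\frac{N-1}{\rho^2}h-(p-1)hU .
\label{eqn:h2}
\end{equation}
For $N=1$ we have $h^2=1-\frac2{p+1}U$, so $h'/U$ is the constant $\frac{p-1}{p+1}$. The following inequality replaces this identity in higher dimensions.

\begin{lem}\label{lem:shape}
Let $k=h'/U$. There is $\rho_*\in(0,\infty]$ such that $k$ is positive and nonincreasing on $[0,\rho_*)$, and $k\le0$ on $[\rho_*,\infty)$.
\end{lem}

\begin{proof}
For $N=1$ take $\rho_*=\infty$. Let $N\ge2$, and put $\theta=\rho h$ and $P=\rho^2U$.

\emph{Step 1: $h'$ changes sign once.} Since $w$ is nonconstant and has its maximum at $0$, we have $U(0)>1$, and so $h'(0)=(U(0)-1)/N>0$. If $h'$ were positive everywhere, then $h<1$. Eqn.~\eqref{eqn:riccati} would then give $h'<U-(N-1)h/\rho$, which is negative for large $\rho$. So $h'$ has a first zero $\rho_*<\infty$.

Let $D$ be a component of $\{z>0\}$. By \eqref{eqn:Lw}, the quadratic form of $L$ takes the value $\int_Dzw>0$ on $z{\bf 1}_D\in H^1$. As $L$ has only one positive eigenvalue, there is only one such component, and it contains the origin. Now
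\[
\rho P'/P=2-(p-1)\theta=2(p-1)z/w,
\]
so $P$ first increases and then is nonincreasing. By \eqref{eqn:h2},
\[
(\rho^{N-1}w^2h')'=\rho^{N-3}w^2h\,\big(N-1-(p-1)P\big),
\]
and the right side has pattern $(+,-,+)$. The function $\rho^{N-1}w^2h'$ vanishes at $0$ and at $\infty$, so it has pattern $(+,-)$. More precisely, it cannot become positive after its first positive zero. Thus $h'\le0$ on $[\rho_*,\infty)$.

\emph{Step 2: a cooperative system.} On $(0,\rho_*]$ put
\[
y=\frac{\rho h'}{h}\ge0,\qquad M=\frac{\rho^2Uk'}{h},\qquad S=(p-1)\theta-(1-y)(2+y).
\]
We must show that $M\le0$. From \eqref{eqn:riccati} and \eqref{eqn:h2},
\[
M=\frac{\rho^2h''}{h}+(p-1)\theta y=(p+1)\theta y+(N-1)(1-y)-(p-1)P
\]
and
\[
\rho\theta'=\theta(1+y),\qquad\rho P'=P\big(2-(p-1)\theta\big),\qquad\rho y'=y-y^2-(p-1)\theta y+M .
\]
We differentiate $M$ and $S$ using these relations. In the first result we eliminate $P$ by the formula for $M$, and in the second we eliminate $\theta$ by the formula for $S$. This gives
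\begin{align}
\rho M'&=(2\theta+3-N)\,M+(N-1)\,S,\label{eqn:M}\\
\rho S'&=(1+2y)\,M+(1-2y^2)\,S+2(1-y^2)^2 .\label{eqn:S}
\end{align}
Regarded as a linear system for $(M,S)$, this has positive off-diagonal coefficients and a nonnegative source. So if $M\ge0$ and $S\ge0$ at some $\rho_1\in(0,\rho_*)$, both inequalities persist on $[\rho_1,\rho_*]$. Then $k$ is nondecreasing there, which contradicts $k(\rho_1)>0=k(\rho_*)$. Therefore
\begin{equation}
\text{there is no point of $(0,\rho_*)$ at which both $M\ge0$ and $S\ge0$.}
\label{eqn:quadrant}
\end{equation}

\emph{Step 3: the origin.} The functions $\theta,y,M,S$ extend to smooth even functions of $\rho$ near $0$. Write
\[
y=1+y_2\rho^2+\cdots,\qquad M=M_2\rho^2+M_4\rho^4+\cdots,\qquad S=S_2\rho^2+S_4\rho^4+\cdots .
\]
Eqn.~\eqref{eqn:S} and the definition of $S$ give $M_2=S_2=(p-1)h'(0)+3y_2$. By \eqref{eqn:quadrant} this number is not positive. If it were zero, then $y_2\ne0$, and the terms of order $\rho^4$ in \eqref{eqn:M} and \eqref{eqn:S} would give
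\[
(N+1)M_4=(N-1)S_4,\qquad5S_4=3M_4+8y_2^2 .
\]
These force $M_4>0$ and $S_4>0$, again contradicting \eqref{eqn:quadrant}. So $M<0$ for small $\rho>0$. At a first zero of $M$ in $(0,\rho_*)$ we would have $M'\ge0$, and then $S\ge0$ by \eqref{eqn:M}. This is excluded by \eqref{eqn:quadrant}, so $M<0$ on $(0,\rho_*)$.
\end{proof}

We draw two consequences. The first supplies the initial patterns for the heat flow.

\begin{lem}\label{lem:patterns}
The function $(\mu-L)w$ has pattern $(-,+)$. The functions $(\mu-L)w^a$ for $1<a<p$, and $(\mu-L)(w^p+bw)$ for $b\ge0$, have pattern $(+,-,+)$.
\end{lem}

\begin{proof}
The first function is $(\mu-(p-1)U)w$, and $U$ is decreasing. For the others, \eqref{eqn:Va} and \eqref{eqn:riccati} give
\begin{align*}
\Big(\frac{(\mu-L)w^a}{w^a}\Big)'&=hU\big[(p-a)(p-1)-2a(a-1)k\big],\\
\Big(\frac{(\mu-L)(w^p+bw)}{w^p}\Big)'&=(p-1)hU\big[b\mu U^{-2}-2pk\big].
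\end{align*}
By Lemma~\ref{lem:shape}, each bracket is nondecreasing on $(0,\rho_*)$ and nonnegative on $[\rho_*,\infty)$. So each quotient is first nonincreasing and then nondecreasing.
\end{proof}

The second compares the decay rate of $A$ with the unstable eigenvalue.

\begin{lem}\label{lem:rate}
We have $\alpha(0)<\mu$.
\end{lem}

\begin{proof}
Let $m_n=\langle w,L^nw\rangle$. Then $A(0)=\mu m_0-m_1$, $B(0)=m_2-\mu m_1$ and $-\dot B(0)=\mu m_2-m_3$. Suppose that $\alpha(0)\ge\mu$, so that also $\beta(0)\ge\mu$. These two inequalities read $m_2\ge\mu^2m_0$ and $m_3\le\mu^2m_1$. Since $m_0,m_1,m_2>0$, they imply
\begin{equation}
m_3/m_2\le m_1/m_0 .
\label{eqn:moments}
\end{equation}

Put $H=-\Delta\log w=h'+(N-1)h/\rho=h^2-1+U$. On $(0,\rho_*)$ the function $h'=kU$ is strictly decreasing, and hence so is its mean $h/\rho$. On $[\rho_*,\infty)$ the function $h^2+U$ is strictly decreasing. Thus $H$ is strictly decreasing on $(0,\infty)$.

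Write $[f]_b=\int fw^b/\int w^b$. Integration by parts gives $[H]_b=b[h^2]_b$ and $[U]_2=1+[h^2]_2$. Since $V_p=(p-1)(1+ph^2)$,
\[
\frac{m_1}{m_0}=(p-1)[U]_2=(p-1)\big(1+\tfrac12[H]_2\big),\qquad
\frac{m_3}{m_2}=[V_p]_{2p}=(p-1)\big(1+\tfrac12[H]_{2p}\big).
\]
Both $H$ and $w^{2p-2}$ are strictly decreasing, so Chebyshev's integral inequality gives $[H]_{2p}>[H]_2$. This contradicts \eqref{eqn:moments}.
\end{proof}

\section{The stability criterion}\label{sec:criterion}

The kernel $j$ need not have one sign. We begin by locating the zeros of $J$ and finding the sign of $\dot J$ there.

\begin{lem}\label{lem:zero}
Fix $t\ge0$. There is $a_0\in(1,p)$ such that $J(t,a)>0$ for $-1<a<a_0$, $J(t,a_0)=0$, and $J(t,a)<0$ for $a>a_0$. Moreover $\dot J(t,a_0)\ge0$.
\end{lem}

\begin{proof}
By Lemmas~\ref{lem:VD} and \ref{lem:patterns}, $v(t)$ has pattern $(-,+)$. It is nonzero and orthogonal to $\phi_0$, so it changes sign at some $\rho_1\in(0,\infty)$. It follows that $w(\rho_1)^{-a}J(t,a)$ is strictly decreasing in $a$. Since $J(t,1)>0>J(t,p)$ by \eqref{eqn:AB}, the first assertion holds.

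For the second, write $a=a_0$, and put $\Psi_d=e^{tL/2}w^d/\phi_0$ for $d\in\{1,a,p\}$. The ground state representation of the quadratic form of $\mu-L$ gives
\begin{equation}
0=J(t,a)=\int\phi_0^2\,\Psi_a'\Psi_1'\,dx,\qquad\dot J(t,a)=(p-1)\int\phi_0^2\,\Psi_a'\Psi_p'\,dx .
\label{eqn:dirichlet}
\end{equation}
For radial $f\in H^2$ we have
\[
\rho^{N-1}\phi_0^2\,(f/\phi_0)'=-\int_0^\rho\phi_0\,(\mu-L)f\,\varrho^{N-1}d\varrho,
\]
and the right side tends to $0$ as $\rho\to\infty$. Hence, if $(\mu-L)f$ has pattern $(+,-,+)$, then $(f/\phi_0)'$ has pattern $(-,+)$. If $(\mu-L)f$ has pattern $(-,+)$, then $(f/\phi_0)'\ge0$. By Lemmas~\ref{lem:VD} and \ref{lem:patterns} we obtain $\Psi_1'\ge0$, and
\begin{equation}
(w^a/\phi_0)',\quad\Psi_a',\quad\text{and}\quad\Psi_p'+b\Psi_1'\ \ (b\ge0)\quad\text{have pattern }(-,+).
\label{eqn:Psi}
\end{equation}
In fact $\Psi_1'>0$ for $\rho>0$. This is clear at $t=0$. For $t>0$ it follows from the strong maximum principle, since $\Psi_1'$ solves a linear parabolic equation in $(t,\rho)$ with coefficients that are smooth for $\rho>0$.

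If $\Psi_a'\equiv0$ there is nothing to prove. Otherwise \eqref{eqn:dirichlet} shows that $\Psi_a'$ takes both signs, so it changes sign at some $\rho_0\in(0,\infty)$. By Lemma~\ref{lem:VD}, applied to $-w^a$, the function $w^a/\phi_0$ cannot then be nonincreasing. So the break point $\rho_2$ in the pattern of $(w^a/\phi_0)'$ is finite. With $c=w(\rho_2)^{a-p}$,
\[
\Big(\frac{w^a-cw^p}{\phi_0}\Big)'=(1-cw^{p-a})\Big(\frac{w^a}{\phi_0}\Big)'+c(p-a)h\frac{w^p}{\phi_0}\ge0 .
\]
Lemma~\ref{lem:VD} now gives $\Psi_a'\ge c\Psi_p'$. In particular $\Psi_p'\le0$ on $(0,\rho_0]$.

Let $b_0=-\Psi_p'(\rho_0)/\Psi_1'(\rho_0)\ge0$ and $\Theta=\Psi_p'+b_0\Psi_1'$. For $b>b_0$ the function $\Psi_p'+b\Psi_1'$ is positive at $\rho_0$, so by \eqref{eqn:Psi} it is nonnegative on $[\rho_0,\infty)$. Letting $b\downarrow b_0$ gives $\Theta\ge0$ there. If $b_0>0$, letting $b\uparrow b_0$ gives $\Theta\le0$ on $(0,\rho_0]$ in the same way. If $b_0=0$, this was shown above. Thus $\Psi_a'\Theta\ge0$ everywhere, and \eqref{eqn:dirichlet} gives
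\[
\dot J(t,a)=(p-1)\int\phi_0^2\,\Psi_a'\Theta\,dx\ge0 .\qedhere
\]
\end{proof}

We can now compare an arbitrary exponent with the two special ones.

\begin{lem}\label{lem:compare}
Let $t\ge0$ and $a>-1$.
\begin{enumerate}
\item[(i)] If $J(t,a)\le0$, then $\dot J(t,a)+\alpha(t)J(t,a)\ge0$.
\item[(ii)] If $J(t,a)\ge0$, then $\dot J(t,a)+\beta(t)J(t,a)\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
For $b\ge0$ let
\[
f_b=\dot v(t)+bv(t)=e^{tL}(\mu-L)\big((p-1)w^p+bw\big).
\]
By Lemmas~\ref{lem:VD} and \ref{lem:patterns}, $f_b$ has pattern $(+,-,+)$. By Lemma~\ref{lem:zero}, $\langle w^{a_0},f_b\rangle\ge0$ for every $b$. This settles the case $a=a_0$.

If (i) fails, then $a>a_0$ and $\langle w^a,f_{\alpha(t)}\rangle<0$. Also $\langle w,f_{\alpha(t)}\rangle=0$, by the definition of $\alpha$. Lemma~\ref{lem:descartes} with exponents $1<a_0<a$ gives $\langle w^{a_0},f_{\alpha(t)}\rangle<0$, a contradiction.

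If (ii) fails, then $a<a_0$ and $\langle w^a,f_{\beta(t)}\rangle<0$, while $\langle w^p,f_{\beta(t)}\rangle=0$. Lemma~\ref{lem:descartes} with exponents $a<a_0<p$ gives the same contradiction.
\end{proof}

The two parts of Lemma~\ref{lem:compare} involve different rates. After taking Laplace transforms, Jensen's inequality allows a single rate to serve for both.

\begin{lem}\label{lem:positive}
There is $\eta$ with $0<\eta\le\alpha(0)<\mu$ such that
\[
Z(\lambda):=\eta\,\hat j(0)-(\lambda+\eta)\,\hat j(\lambda)
\]
satisfies $\re Z(\lambda)\ge0$ whenever $\re\lambda\ge0$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:compare}(ii), $j/B$ has nonnegative derivative wherever $j\ge0$. Put $t_0=\inf\{t:j(t)>0\}\in[0,\infty]$. Then $j\le0$ on $[0,t_0)$, and $j/B$ is nonnegative and nondecreasing on $[t_0,\infty)$. Let $\eta=\alpha(t_0)$, understood as a limit if $t_0=\infty$. Then $\sigma_0\le\eta\le\alpha(0)<\mu$ by Lemma~\ref{lem:rate}. Write $j=j_1+j_2$ with $j_1=j{\bf 1}_{[0,t_0)}$. It suffices to prove that
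\begin{equation}
\re\big[(\lambda+\eta)\hat j_i(\lambda)\big]\le\eta\,\hat j_i(0),\qquad i=1,2 .
\label{eqn:pieces}
\end{equation}

For $j_1$ we may assume $t_0>0$. Then $j(t)\to0$ as $t\to t_0$, so
\[
(\lambda+\eta)\hat j_1(\lambda)=j(0)+\int_0^{t_0}e^{-\lambda t}\Big(\frac{dj}{dt}+\eta j\Big)dt .
\]
On $[0,t_0)$ we have $j\le0$ and $\eta\le\alpha(t)$. So $dj/dt+\eta j\ge0$ there, by Lemma~\ref{lem:compare}(i). The real part of the right side is therefore largest at $\lambda=0$.

For $j_2$ we may assume $t_0<\infty$. There is a positive measure $m$ on $[t_0,\infty)$ with $j_2(t)=B(t)\,m([t_0,t])$ for $t\ge t_0$. By \eqref{eqn:AB} and Fubini's theorem,
\[
\hat j_2(\lambda)=\int\Big(\int_u^\infty e^{-\lambda t}B(t)\,dt\Big)dm(u)
=\int e^{-\lambda u}A(u)\Big(\int\frac{\sigma}{\sigma+\lambda}\,d\pi_u(\sigma)\Big)dm(u).
\]
Here $d\pi_u=e^{-\sigma u}d\nu/A(u)$ is a probability measure with mean $\alpha(u)\le\eta$. Let $g(\sigma)=\sigma/|\sigma+\lambda|$ and $\ell=\re\lambda\ge0$. For $\sigma>0$,
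\[
\frac{dg}{d\sigma}=\frac{\ell\sigma+|\lambda|^2}{|\sigma+\lambda|^3}\ge0,\qquad
\frac{d^2g}{d\sigma^2}=-\frac{2\ell\sigma^2+(\ell^2+3|\lambda|^2)\sigma+2\ell|\lambda|^2}{|\sigma+\lambda|^5}\le0 .
\]
By Jensen's inequality $\int g\,d\pi_u\le g(\eta)$. Hence
\[
|\lambda+\eta|\,|\hat j_2(\lambda)|\le\eta\int A(u)\,dm(u)=\eta\,\hat j_2(0),
\]
which gives \eqref{eqn:pieces}.
\end{proof}

We return to Eqn.~\eqref{eqn:char}. Let $\tau=0$, $\gamma>1$ and $\delta=1-1/\gamma>0$, and suppose that $\lambda$ is a root with $\re\lambda\ge0$. Since $F(0)=1$ we have $\lambda\ne0$, and \eqref{eqn:F} gives
\[
1-\hat j(\lambda)+\delta\,\frac{\mu-\lambda}{\lambda}=0 .
\]
Multiplying by $\lambda+\eta$ and using $1-\hat j(0)=\mu\kappa$, we find
\begin{equation}
\frac\lambda\gamma+\frac{\delta\mu\eta}{\lambda}+Z(\lambda)+\eta\mu\kappa+\delta(\mu-\eta)=0 .
\label{eqn:final}
\end{equation}
The first three terms have nonnegative real part and the last is positive. So there is no such root when $\kappa\ge0$.

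In the opposite direction, let $\tau\ge0$ and recall that $F(\lambda)\to+\infty$ as $\lambda\uparrow\mu$. Eqn.~\eqref{eqn:char} therefore has a root in $(0,\mu)$ as soon as $\gamma F<1$ somewhere in $[0,\mu)$. If $\gamma<1$ this happens at $\lambda=0$. If $\gamma=1$, then $0$ is itself a root. If $\kappa<0$, then $F(\lambda)=1+\kappa\lambda+o(\lambda)$ shows that $0<F(\lambda_1)<1$ for some $\lambda_1\in(0,\mu)$, and we put $\gamma_1=1/F(\lambda_1)$. By Lemma~\ref{lem:AK} we have proved our main result.

\begin{thm}\label{thm:main}
Let $N\ge1$, $p>1$, $(N-2)p<N+2$ and $r>0$.
\begin{enumerate}
\item If $p\le1+2r/N$, then Eqn.~\eqref{eqn:NLEP} with $\tau=0$ and $\gamma>0$ is stable if and only if $\gamma>1$.
\item If $p>1+2r/N$, then there is $\gamma_1>1$ such that Eqn.~\eqref{eqn:NLEP} has a positive eigenvalue for all $0<\gamma<\gamma_1$ and all $\tau\ge0$.
\end{enumerate}
\end{thm}

\begin{remarks}
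Eqn.~\eqref{eqn:final} also gives information when $p>1+2r/N$. Since $\eta\le\alpha(0)$, the problem with $\tau=0$ is stable whenever
\[
\Big(1-\frac1\gamma\Big)\Big(\frac1{\alpha(0)}-\frac1\mu\Big)>\frac N{2r}-\frac1{p-1}>0 .
\]
The second factor on the left is positive and depends only on $N$ and $p$.
\end{remarks}

The theorem also determines how stability is first lost as the inhibitor slows down.

\begin{corr}\label{corr:tau}
Assume \eqref{eqn:range}, $p\le1+2r/N$ and $\gamma>1$. There is $\tau_H\in(0,\infty)$ such that Eqn.~\eqref{eqn:NLEP} is stable for $0\le\tau<\tau_H$. At $\tau=\tau_H$ it has a pair of nonzero imaginary eigenvalues and no eigenvalue with positive real part.
\end{corr}

\begin{proof}
Let $T$ be the set of $\tau\ge0$ for which \eqref{eqn:char} has a root with $\re\lambda\ge0$. Since $|1+\tau\lambda|\ge1$ and $F\to0$ at infinity, these roots lie in a bounded set. For bounded $\tau$ they stay away from the pole $\mu$. So $T$ is closed. It does not contain $0$, by Theorem~\ref{thm:main}. It contains all large $\tau$, because $\gamma F(\lambda)-1-\tau\lambda$ then changes sign on $(0,\mu/2)$. Let $\tau_H=\min T$. By Rouch\'e's theorem, a root with $\re\lambda>0$ at $\tau_H$ would persist for slightly smaller $\tau$, so there is none. Finally $0$ is not a root, and nonreal roots come in conjugate pairs.
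\end{proof}

It is useful to compare this proof with earlier ones. Freitas \cite{F99} attaches a signature to each spectral weight of a rank one perturbation, and the Herglotz property in \cite{ABB} corresponds to the agreement of all signatures. Chi, Kong and Wei \cite{CKW} handle mixed signatures by computing the weights for $N=1$. Lemma~\ref{lem:compare} uses no information on the individual weights. It controls just one time derivative of their Laplace transform. The final step, in which a multiplier $\lambda+\eta$ produces a positive real function, is in the spirit of the multiplier method of control theory \cite{ZF}. Hopf bifurcations in $\tau$ were studied for special exponents in \cite{NTY,Dancer,WardWei}.

\section{Example: the shadow Gierer--Meinhardt system}\label{sec:shadow}

Let $\Omega\subset\RM^N$, $N\ge2$, be a smooth bounded domain, and let $q>0$ and $s\ge0$. The shadow system for an activator $\mathcal A(x,t)$ and an inhibitor $\xi(t)$ is
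\begin{equation}
\mathcal A_t=\varepsilon^2\Delta\mathcal A-\mathcal A+\frac{\mathcal A^p}{\xi^q},\qquad
(s+1)\,\tau\,\xi_t=-\xi+\frac1{|\Omega|\,\xi^s}\int_\Omega\mathcal A^r\,dx,
\label{eqn:shadow}
\end{equation}
with Neumann boundary conditions. The factor $s+1$ only normalizes $\tau$. The usual assumption on the exponents is
\[
\gamma:=\frac{qr}{(p-1)(s+1)}>1 .
\]
Each positive Neumann solution of $\varepsilon^2\Delta u-u+u^p=0$ gives a steady state $\mathcal A=\xi^{q/(p-1)}u$, for a unique $\xi>0$. A \emph{least-energy} solution is one that minimizes $\int_\Omega(\varepsilon^2|\nabla u|^2+u^2)/\|u\|_{L^{p+1}}^2$. Ni and Takagi \cite{NT91,NT93} proved that for small $\varepsilon$ such a solution has its maximum at a point $x_\varepsilon\in\partial\Omega$, and that
\begin{equation}
\sup_{x\in\Omega}\Big|u(x)-w\Big(\frac{x-x_\varepsilon}\varepsilon\Big)\Big|\to0\quad(\varepsilon\to0),\qquad u(x)\le Ce^{-c|x-x_\varepsilon|/\varepsilon}.
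\label{eqn:NT}
\end{equation}
Let $L_\varepsilon=\varepsilon^2\Delta-1+pu^{p-1}$, with Neumann conditions. Minimality gives $L_\varepsilon\le0$ on the orthogonal complement of $u^p$. Since $L_\varepsilon u=(p-1)u^p$, it follows that $L_\varepsilon$ has exactly one positive eigenvalue $\mu_\varepsilon$.

Ni, Takagi and Yanagida \cite{NTY} proved a weak form of stability for these states when $r=p+1$. Theorem~\ref{thm:main} removes the relation between $r$ and $p$.

\begin{thm}\label{thm:shadow}
Assume \eqref{eqn:range}, $N\ge2$, $r>1$ and $\gamma>1$. Consider the linearization of Eqn.~\eqref{eqn:shadow} at a least-energy steady state.
\begin{enumerate}
\item If $p\le1+2r/N$ and $0\le\tau<\tau_H$, then for all sufficiently small $\varepsilon$ every nonzero eigenvalue has negative real part. Zero is an eigenvalue only if $L_\varepsilon$ has a nontrivial kernel.
\item If $p>1+2r/N$ and $\gamma<\gamma_1$, then for all sufficiently small $\varepsilon$ there is a positive eigenvalue.
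\end{enumerate}
\end{thm}

\begin{proof}
Rescale by $(x-x_\varepsilon)/\varepsilon$ and rotate, so that the domains converge to a half-space. Let $E_\varepsilon$ be the spectral resolution of $L_\varepsilon$, and put
\[
\omega_\varepsilon=\frac{\langle u^{r-1},E_\varepsilon(\cdot)u\rangle}{\int u^r},\qquad
F_\varepsilon(\lambda)=\int\frac{\zeta}{\zeta-\lambda}\,d\omega_\varepsilon(\zeta).
\]
Let $\omega$ be the corresponding measure for $L$ and $w$. It represents $F$ by the same formula. For $\re\lambda\ge0$, eliminating the perturbation of $\xi$ gives Eqn.~\eqref{eqn:NLEP} with $u$ in place of $w$. As in Lemma~\ref{lem:AK}, the nonzero eigenvalues with $\re\lambda\ge0$ are the roots of $\gamma F_\varepsilon(\lambda)=1+\tau\lambda$. If $L_\varepsilon$ is invertible, the same reduction applies at $\lambda=0$. There $F_\varepsilon(0)=1$, so $0$ is not an eigenvalue.

By \eqref{eqn:NT}, for each $a>0$ the function $u^a$, extended by zero, converges in $L^2$ to the restriction of $w^a$ to the half-space. Since $r>1$ and $L_\varepsilon u=(p-1)u^p$, the Cauchy--Schwarz inequality gives
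\begin{equation}
\int(1+|\zeta|)\,d|\omega_\varepsilon|\le C .
\label{eqn:tight}
\end{equation}
For large real $\lambda$ the functions $(L_\varepsilon-\lambda)^{-1}u$ are bounded in $H^1$. Any weak limit solves the corresponding Neumann problem in the half-space, so by uniqueness it is the restriction of $R_\lambda w$. Hence $\int(\zeta-\lambda)^{-1}d\omega_\varepsilon\to\int(\zeta-\lambda)^{-1}d\omega$ for all large $\lambda$. With \eqref{eqn:tight}, this shows that $\omega_\varepsilon\to\omega$ against bounded continuous functions. As $\omega$ has a positive atom at $\mu$, and $\mu_\varepsilon$ is the only positive eigenvalue of $L_\varepsilon$, we get $\mu_\varepsilon\to\mu$ and $\omega_\varepsilon(\{\mu_\varepsilon\})\to\omega(\{\mu\})$.

It remains to control the eigenvalues of $L_\varepsilon$ near zero. Let $0\le\chi\le1$ be continuous, equal to $1$ near $0$, and supported in $(-\sigma_0,\mu/2)$. The convergence just proved, applied with $r=2$, gives $\|\chi(L_\varepsilon)u\|_{L^2}\to0$. For small $\varepsilon$ every eigenvalue $\zeta$ of $L_\varepsilon$ in the support of $\chi$ is nonpositive, so $|\zeta|\le|\zeta-\lambda|$ for $\re\lambda\ge0$. Therefore
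\[
\Big|\int\frac{\chi(\zeta)\,\zeta}{\zeta-\lambda}\,d\omega_\varepsilon\Big|\le\int\chi\,d|\omega_\varepsilon|\le C\|\chi(L_\varepsilon)u\|_{L^2}\to0,
\]
uniformly for $\re\lambda\ge0$, $\lambda\ne0$. Consequently, if nonzero points $\lambda_\varepsilon$ of the closed right half-plane tend to $\lambda_*$, then $F_\varepsilon(\lambda_\varepsilon)\to F(\lambda_*)$ when $\lambda_*\ne\mu$, and $|F_\varepsilon(\lambda_\varepsilon)|\to\infty$ when $\lambda_*=\mu$.

Suppose that the first assertion fails along a sequence $\varepsilon\to0$, with nonzero roots $\lambda_\varepsilon$. By \eqref{eqn:tight}, $F_\varepsilon=O(1/|\lambda|)$ at infinity, uniformly in $\varepsilon$, so the $\lambda_\varepsilon$ are bounded. Any limit point is a root of \eqref{eqn:char}, which contradicts Corollary~\ref{corr:tau}. For the second assertion, $\gamma F_\varepsilon(\lambda_1)<1$ for small $\varepsilon$, while $F_\varepsilon(\lambda)\to+\infty$ as $\lambda\uparrow\mu_\varepsilon$.
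\end{proof}

\section{Discussion}

For an instantaneous inhibitor and subcritical $p$, the sign of $\kappa=\frac1{p-1}-\frac N{2r}$ decides whether a spike is stable for all $\gamma>1$. This number is the slope of the Aronszajn--Krein function at the origin, and it is fixed by scaling. It thus plays the part of a Vakhitov--Kolokolov criterion, although the operator is in general not self-adjoint and no information on the reality of its spectrum is used.

The proof depends on the dimension mainly through Lemma~\ref{lem:shape}. That lemma bounds the number of sign changes in the data for the heat flow, and it also gives the inequality $\alpha(0)<\mu$, which makes the last term of Eqn.~\eqref{eqn:final} positive.

Several questions are not settled here. When $p>1+2r/N$ we have not determined the full set of stable $\gamma$. For $N=1$ and $r>1$ it is a half-line \cite{CKW}, and that paper also treats complex $\gamma$. We have not shown that the crossing at $\tau_H$ is transversal, or that stability cannot return for larger $\tau$. These questions concern the monotonicity of $F$ along the imaginary axis, and they appear to need more time derivatives of $j$ than Lemma~\ref{lem:compare} controls.

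\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:decay}}

Let $\psi=e^{tL}f$ and $K=(p-1)U(0)$. Since $Lw\le Kw$ and $e^{tL}$ preserves positivity, $|\psi|\le Ce^{Kt}w$. The spectral theorem gives $\|\psi\|_{L^2}\le e^{-\sigma_0t}\|f\|_{L^2}$.

Choose $b\in(0,1)$ with $-b\le a$, so that $w^a$ is bounded by a multiple of $w^{-b}$. By Kato's inequality, $\partial_t|\psi|\le L|\psi|$ in distributions. We test this against $w^{-b}$. The cutoff errors vanish in the limit, because $h$ is bounded and $w^{-b}|\psi|\le Ce^{Kt}w^{1-b}$. By \eqref{eqn:Va}, $V_{-b}\to b^2-1<0$ at infinity. Hence there are $c_1,C_1>0$ such that, in the sense of distributions in $t$,
\[
\frac d{dt}\int w^{-b}|\psi|\,dx\le\int V_{-b}\,w^{-b}|\psi|\,dx\le-c_1\int w^{-b}|\psi|\,dx+C_1\|\psi\|_{L^2}.
\]
Gronwall's inequality gives the exponential decay. \qed

\subsection*{Proof of Lemma \ref{lem:VD}}

The radial $L^2$ functions with a given pattern form a closed set, because the break points range over a compact subset of a power of $[0,\infty]$. This set is invariant under multiplication by bounded positive radial functions. By the Trotter product formula it therefore suffices to treat $e^{t\Delta}$.

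On radial functions, $e^{t\Delta}$ has a kernel with respect to $\varrho^{N-1}d\varrho$ that is a positive multiple of
\[
e^{-(\rho^2+\varrho^2)/4t}\sum_{n=0}^\infty\frac{(\rho\varrho/4t)^{2n}}{n!\,\Gamma(n+N/2)} .
\]
By the Cauchy--Binet formula and the positivity of generalized Vandermonde determinants, all minors of this kernel on $(0,\infty)^2$ are positive.

Let $f$ have the alternating pattern $(e_1,\dots,e_n)$. Write $f=\sum_ie_if_i$, where the $f_i\ge0$ are supported in consecutive intervals. Passing to a shorter pattern if necessary, we may assume that no $f_i$ is zero. If the continuous function $g=e^{t\Delta}f$ does not have this pattern, then there are $0<\rho_1<\dots<\rho_n$ with $e_l\,g(\rho_l)<0$ for all $l$. The matrix $G_{li}=(e^{t\Delta}f_i)(\rho_l)$ has positive minors, so $(G^{-1})_{il}$ has the sign $(-1)^{i+l}=e_ie_l$. In the identity $e_i=\sum_l(G^{-1})_{il}\,g(\rho_l)$, every term on the right then has the sign $-e_i$. This is a contradiction.

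For the last assertion, note that a continuous quotient $f/\phi_0$ is nondecreasing exactly when $f-c\phi_0$ has pattern $(-,+)$ for every real $c$, and that $e^{tL}(f-c\phi_0)=e^{tL}f-ce^{\mu t}\phi_0$. \qed

\end{document}
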